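# A SHORT PROOF OF THE RÖMISCH–WETS STABILITY THEOREM FOR ε-APPROXIMATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römisch and Wets proved a Lipschitz estimate for the truncated distance between the ε-approximate solution sets of two solvable convex stochastic programs that differ only in their probability distributions. We derive it, under the same integrability conditions, from one chain of three inequalities. No epi-distances, estimates of optimal values, or auxiliary results on level sets are needed. The bound holds for every ε > 0 and for perturbations of any size, and a linear two-stage model attains it. For bounded solution sets, a short additional argument gives the Pompeiu–Hausdorff version for small ε and small perturbations.

**Key words.** stochastic programming, quantitative stability, approximate solutions, probability metrics, convexity

**AMS subject classifications.** 90C15, 90C31

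## 1. Introduction

A stochastic program is usually solved with an estimated probability distribution and only up to a tolerance. One therefore wants to know how its nearly optimal decisions respond to a change of distribution. We consider the model

$$
\min\Big\{F_P(x):=\int_\Xi f_0(\xi,x)\,P(d\xi)\;:\;x\in X\Big\}. \tag{1.1}
$$

Here $X\subseteq\mathbb R^m$ is closed and convex, $\Xi\subseteq\mathbb R^s$ is closed, and $P$ belongs to the set $\mathcal P(\Xi)$ of Borel probability measures on $\Xi$. The extended real-valued integrand $f_0$ is Borel measurable, and it is convex and lower semicontinuous (lsc) in $x$. For $\varepsilon\ge0$ we write

$$
v(P):=\inf_X F_P,\qquad S_\varepsilon(P):=\{x\in X:F_P(x)\le v(P)+\varepsilon\},\qquad S(P):=S_0(P).
$$

The main theorem of Römisch and Wets [11, Theorem 2.2] concerns two measures $P,Q$ in the integrability class $\mathcal P_{\mathcal F}$ whose solution sets are nonempty, but possibly unbounded. It provides $\rho>0$ and $\bar\varepsilon>0$ such that

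$$
\hat{d\!l}_\rho\big(S_\varepsilon(P),S_\varepsilon(Q)\big)\le\frac{4\rho}{\varepsilon}\,d_{\mathcal F,\rho+\varepsilon}(P,Q) \tag{1.2}
$$

whenever $0<\varepsilon<\bar\varepsilon$ and $d_{\mathcal F,\rho+\varepsilon}(P,Q)<\varepsilon$. The class and the two distances are defined in section 2.

Lipschitz estimates for ε-solutions of convex problems in terms of epi-distances are due to Attouch and Wets [2, 3]; see also [9, section 7J] and, for later developments, [12]. An earlier version of (1.2) for bounded solution sets is [10, Theorem 13]. Related results concern sample average approximations [5], parametric equilibrium problems [1, 7], and bilevel programs [4, section 5.1].

The proof in [11] bounds an epi-distance by $d_{\mathcal F,\rho+\varepsilon}$ and then takes an inclusion from the proof of [9, Theorem 7.69]. With the epi-distance removed, this becomes the shortest earlier route to (1.2) that we know. It still has three steps:

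(a) compare the optimal values of the two problems;

(b) deduce that ε-solutions of one problem lie in a higher level set of the other;

(c) estimate the distance between two level sets of a convex function, by [9, Proposition 7.68] or Robinson's error bound [8].

In this note we compare the *increments* of the two objectives between one pair of points: an ε-solution of the first problem and an exact solution of the second. Step (a) then disappears, and what is needed of (b) and (c) fits into the single line (2.2).

The ingredients are classical. Moving a point toward a minimizer is the device behind (c) and [2, 3], and the weight we use already appears in the inclusion displayed in [11]. Expressing ε-optimality through increments is customary for equilibrium problems [1, 7]. Our contribution is the reduction of the whole proof to (2.2), rather than a new geometric idea. We have not made a line-by-line comparison with [1, 5, 7], and similar computations may occur in their settings.

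Section 2 proves (1.2) and its counterpart for bounded solution sets. Section 3 uses two-stage models to show that the bound is attained and that, in general, $\rho$ must depend on both measures.

## 2. Quantitative stability

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. As in [11], $\mathcal P_{\mathcal F}$ consists of those $Q\in\mathcal P(\Xi)$ for which

$$
\int_\Xi\inf_{x\in X\cap\rho\mathbb B}f_0(\xi,x)\,Q(d\xi)>-\infty
\quad\text{and}\quad
\sup_{x\in X\cap\rho\mathbb B}F_Q(x)<\infty\qquad\text{for all }\rho>0.
$$

For such $Q$, the function $F_Q$ is finite on $X$ and bounded on bounded subsets of $X$. Integrating the convexity inequality for $f_0(\xi,\cdot)$ shows that $F_Q$ is convex on $X$.

Measures in $\mathcal P_{\mathcal F}$ are compared by the finite quantity

$$
d_{\mathcal F,\rho}(P,Q):=\sup_{x\in X\cap\rho\mathbb B}|F_P(x)-F_Q(x)|,
$$

and nonempty sets $C,D\subseteq\mathbb R^m$ by

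$$
\hat{d\!l}_\rho(C,D):=\inf\{\eta\ge0:\;C\cap\rho\mathbb B\subseteq D+\eta\mathbb B,\;\;D\cap\rho\mathbb B\subseteq C+\eta\mathbb B\}.
$$

Omitting the intersections with $\rho\mathbb B$ gives the Pompeiu–Hausdorff distance $d\!l_\infty(C,D)$.

**THEOREM 2.1.** *Let $P,Q\in\mathcal P_{\mathcal F}$ have nonempty solution sets. Let $\rho>0$ be any radius such that $\rho\mathbb B$ meets both $S(P)$ and $S(Q)$, and put $\delta:=d_{\mathcal F,\rho}(P,Q)$. Then, for every $\varepsilon>0$,*

$$
\hat{d\!l}_\rho\big(S_\varepsilon(P),S_\varepsilon(Q)\big)\le\frac{4\rho\,\delta}{\varepsilon+2\delta}. \tag{2.1}
$$

*Proof.* Let $x\in S_\varepsilon(P)\cap\rho\mathbb B$. Choose $y\in S(Q)\cap\rho\mathbb B$, and set $t:=\varepsilon/(\varepsilon+2\delta)$ and $z:=y+t(x-y)\in X$. Then

$$
F_Q(z)-F_Q(y)\;\le\;t\,[F_Q(x)-F_Q(y)]\;\le\;t\,[F_P(x)-F_P(y)+2\delta]\;\le\;t(\varepsilon+2\delta)=\varepsilon. \tag{2.2}
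$$

The three inequalities use, in order, the convexity of $F_Q$, the definition of $\delta$, and the ε-optimality of $x$. Since $F_Q(y)=v(Q)$, we have $z\in S_\varepsilon(Q)$. Moreover,

$$
\|x-z\|=(1-t)\|x-y\|\le\frac{2\delta}{\varepsilon+2\delta}\,2\rho .
$$

Exchanging $P$ and $Q$ gives (2.1). ∎

Theorem 2.1 contains [11, Theorem 2.2] in full. An admissible radius exists whenever both solution sets are nonempty, and every radius chosen in the proof in [11] is admissible. Since $\delta\le d_{\mathcal F,\rho+\varepsilon}(P,Q)$, estimate (2.1) implies (1.2). The conditions $\varepsilon<\bar\varepsilon$ and $d_{\mathcal F,\rho+\varepsilon}(P,Q)<\varepsilon$ are not needed. Neither is the requirement, made in that proof, that both optimal values exceed $-\rho$.

When $S(P)$ is bounded, one radius serves for all measures near $P$. We show this by the familiar argument that confines the minimizers of a convex function by examining it on a sphere (cf. [6]).

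**COROLLARY 2.2.** *Let $P\in\mathcal P_{\mathcal F}$, and let $S(P)$ be nonempty and contained in the interior of $\rho\mathbb B$. Then there is $\hat\varepsilon>0$ such that every measure in*

$$
\mathcal U:=\{Q\in\mathcal P_{\mathcal F}:d_{\mathcal F,\rho}(P,Q)<\hat\varepsilon\}
$$

*has a nonempty solution set, and*

$$
|v(Q)-v(Q')|\le d_{\mathcal F,\rho}(Q,Q'),\qquad
d\!l_\infty\big(S_\varepsilon(Q),S_\varepsilon(Q')\big)\le\frac{4\rho}{\varepsilon}\,d_{\mathcal F,\rho}(Q,Q')
$$

*for all $Q,Q'\in\mathcal U$ and $0<\varepsilon\le\hat\varepsilon$.*

*Proof.* For each $Q\in\mathcal P_{\mathcal F}$, the function $F_Q$ is lsc on $X$ by Fatou's lemma; the first condition defining $\mathcal P_{\mathcal F}$ supplies the minorant.

Fix $y\in S(P)$. The set $\Sigma:=\{x\in X:\|x\|=\rho\}$ is compact, possibly empty, and disjoint from $S(P)$. Hence there is $\hat\varepsilon>0$ with $F_P\ge F_P(y)+3\hat\varepsilon$ on $\Sigma$. For $Q\in\mathcal U$ and $x\in\Sigma$ we obtain

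$$
F_Q(x)-F_Q(y)\ge F_P(x)-F_P(y)-2d_{\mathcal F,\rho}(P,Q)>\hat\varepsilon .
$$

Thus the closed convex set $L:=\{x\in X:F_Q(x)\le F_Q(y)+\hat\varepsilon\}$ has no point of norm $\rho$. Since it contains $y$ and $\|y\|<\rho$, it lies in $\rho\mathbb B$ and is compact. So $F_Q$ attains its minimum on $L$, and this is also its minimum on $X$. As $v(Q)\le F_Q(y)$, we get

$$
\emptyset\ne S(Q)\subseteq S_\varepsilon(Q)\subseteq L\subseteq\rho\mathbb B\qquad(0<\varepsilon\le\hat\varepsilon). \tag{2.3}
$$

For $Q,Q'\in\mathcal U$, both optimal values are therefore minima over $X\cap\rho\mathbb B$, which gives the first estimate. By (2.3), Theorem 2.1 applies to $Q,Q'$ and the truncation in $\hat{d\!l}_\rho$ has no effect. This gives the second. ∎

Taking $Q'=P$ yields [11, Corollary 2.3], because $d_{\mathcal F,\rho+\varepsilon}(P,Q)<\varepsilon<\hat\varepsilon$ implies $Q\in\mathcal U$. The proof in [11] selects the radius after $Q$ has been fixed. Inclusion (2.3) shows that it can indeed be chosen independently of $Q$.

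## 3. Sharpness for two-stage recourse models

Consider linear two-stage models with one first-stage variable and the simple recourse integrand

$$
f_0(\xi,x)=\inf\{q_1(\xi)u_1+q_2(\xi)u_2:\;u_1-u_2=h(\xi)-T(\xi)x,\;\;u_1,u_2\ge0\},
$$

where $\Xi=\mathbb R_+$. In both examples below, $f_0$ is finite, continuous, and convex in $x$, so every point mass belongs to $\mathcal P_{\mathcal F}$. The first shows that (2.1) cannot be improved.

*Example 3.1.* Let $\rho,\varepsilon,\delta>0$ be arbitrary. Take $X=[-\rho,\rho]$, $q(\xi)=(\xi,-\xi)$, $h=0$, and $T=-1$, so that $f_0(\xi,x)=\xi x$. Let $P$ and $Q$ be the point masses at $\varepsilon/(2\rho)$ and $(\varepsilon+2\delta)/(2\rho)$, respectively. Then $d_{\mathcal F,\rho}(P,Q)=\delta$, both solution sets equal $\{-\rho\}$, and

$$
S_\varepsilon(P)=[-\rho,\rho],\qquad S_\varepsilon(Q)=\Big[-\rho,\;\rho-\frac{4\rho\delta}{\varepsilon+2\delta}\Big].
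$$

Hence equality holds in (2.1).

The second example explains why the radius depends on $Q$, both in Theorem 2.1 and in [11, Theorem 2.2].

*Example 3.2.* Take $X=\mathbb R$, $q=(1,0)$, $h=1$, and $T(\xi)=\xi$, so that $f_0(\xi,x)=\max\{1-\xi x,0\}$. Let $P$ and $Q_a$ be the point masses at $0$ and at $a>0$. Then

$$
S(P)=S_\varepsilon(P)=\mathbb R,\qquad S(Q_a)=[1/a,\infty),\qquad S_\varepsilon(Q_a)=[(1-\varepsilon)/a,\infty).
$$

Fix $\rho>0$ and $\varepsilon\in(0,1)$, and let $a\downarrow0$. The right-hand side of (1.2) tends to $0$, because $d_{\mathcal F,\rho+\varepsilon}(P,Q_a)=a(\rho+\varepsilon)$. The left-hand side is at least $(1-\varepsilon)/a$ and tends to infinity. Thus no radius works for all small perturbations of $P$.

## 4. Conclusions

The Römisch–Wets estimate follows from (2.2), which uses convexity, closeness of the objectives, and approximate optimality once each. The proof of Theorem 2.1 needs neither semicontinuity nor compactness. It applies verbatim to two real-valued convex functions on a convex subset $X$ of any normed space, provided both have minimizers in $\rho\mathbb B$ and their difference is bounded on $X\cap\rho\mathbb B$. Finite dimension and lower semicontinuity enter only in Corollary 2.2.

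The argument does rely on both objectives being finite on the same feasible set, as they are for measures in $\mathcal P_{\mathcal F}$. For perturbations that also move the feasible set, the epi-distance estimates of [3, 9, 12] remain the appropriate tool.
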